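# The exact degree needed to beat message passing in the planted $k$-densest sub-hypergraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $k$ planted nodes in a $d$-uniform hypergraph on $p$ nodes with Gaussian weights. Corinzia, Penna, Szpankowski and Buhmann predicted a computational threshold $\gamma_{\rm AMP}$ for this problem. For $k=p^{\alpha+o(1)}$ with $1/2<\alpha<1$, we determine exactly how far polynomial estimators can improve on it. At any constant fraction of $\gamma_{\rm AMP}$ there is a critical degree $\tau^*k^2/(p(d-1)^2)$, with an explicit constant $\tau^*$. Below this degree, no polynomial is asymptotically better than a constant. Above it, a polynomial recovers the planted set exactly. The order $d$ may be fixed or growing, and the result is new already for the planted submatrix problem $d=2$.

## I. Introduction

In many high-dimensional inference problems, approximate message passing (AMP) stops working at a signal strength far above the information-theoretic limit. The planted $k$-densest sub-hypergraph problem is a basic example. For this problem, Corinzia et al. [1] bounded the statistical threshold and derived a heuristic AMP threshold $\gamma_{\rm AMP}$. Their model has exactly $k$ planted nodes and allows the order $d$ to grow.

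We ask how much it costs to go below $\gamma_{\rm AMP}$, measuring the cost by the degree of a polynomial estimator.

### A. Contribution

We prove two matching bounds in terms of $M=k^2/(p(d-1)^2)$ and the constant $\tau^*$ of Definition 2.

(i) For $\tau>\tau^*$, we construct polynomials of degree at most $\tau M$ that achieve exact recovery (Theorem 1).

(ii) For $\tau<\tau^*$, every polynomial of degree at most $\tau M$ has asymptotically trivial mean squared error (Theorem 2).

When $d\to\infty$, the resulting threshold at degree $\tau M$ has the closed form
$$\gamma=\gamma_{\rm AMP}\sqrt{\frac{\tau/2}{\sinh(\tau/2)}}.\tag{1}$$

### B. Related Work

The statistical all-or-nothing transition of sparse tensor PCA was found in [2]. For $d=2$, message passing provably succeeds above the AMP threshold [3].

Schramm and Wein [4] introduced the low-degree estimation framework. The two works closest to ours are Sohn and Wein [5], for $d=2$, and Fu and Sohn [6], for fixed $d$. Both use an i.i.d. Bernoulli prior. They show that logarithmic degree suffices above $\gamma_{\rm AMP}$. Below it they rule out degree $cM$, for a small unspecified constant $c$. Their evidence that this degree is optimal comes from subexponential-time algorithms [8], [9], and holds up to polylogarithmic factors. For dense spiked Wigner models, [7] shows under mild conditions that degree $o(p)$ cannot beat AMP, while degree $O(p)$ approaches the Bayes error. None of these works locates a sharp transition in the degree. Links between free-energy landscapes and low-degree bounds are developed in [10], [11].

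Our lower bound adapts the dual certificate of [5], and handles the fixed size of the planted set with Penrose's tree-graph inequality [14]. Counting connected hypergraphs is a classical problem [12], and our comparison with a random hypergraph follows the idea of [13]. The upper bounds of [5], [6] sum monomials over trees. Ours needs hypergraphs with linearly many cycles and a new way to cancel their fluctuations.

## II. Setting

Let $S$ be a uniformly random $k$-subset of $[p]$, with indicator vector $x$. For every $d$-subset $h\subset[p]$ we observe
$$Y_h=\beta X_h+Z_h,\qquad X_h=\mathbb 1\{h\subseteq S\},$$
where the $Z_h$ are independent standard Gaussians. The normalized signal-to-noise ratio (snr) and the threshold of [1, Claim 1] are
$$\gamma^2=\frac{\beta^2\binom kd}{2k\log p},\qquad \gamma_{\rm AMP}^2=\frac{(p/k)^{d-1}}{2e\,d(d-1)\log p}.$$
We write $\alpha_q=\lim \log q/\log p$ for the rate of a sequence $q$, and set
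$$\rho=k/p,\qquad m=k^2/p,\qquad M=m/(d-1)^2,\qquad \kappa=\lim 1/(d-1).$$

**Assumption 1.** We have $\alpha_k\in(1/2,1)$ and $(\gamma/\gamma_{\rm AMP})^2\to s\in(0,\infty)$. Either $d\ge2$ is fixed, or $d\to\infty$ with $\alpha_d<\min\{\alpha_k-\frac12,\,1-\alpha_k\}$.

This assumption holds throughout. It implies $M\ge p^c$ and $\rho d\le p^{-c}$ for some $c>0$, as well as
$$\beta^2=(s+o(1))\frac{(d-2)!}{e\,m^{d-1}},\qquad \frac{\beta^2m^d}{d!}=\Theta(M).\tag{2}$$

**Definition 1** (Low-degree error [4]). Let $\mathrm{MMSE}_{\le D}=\inf_f\mathbb E(f(Y)-x_1)^2$, where $f$ ranges over polynomials of degree at most $D$.

The best constant has error $\rho-\rho^2$.

**Definition 2** (Critical degree). Let
$$\Delta(r)=\int_0^\infty\big(a-re^{a-1}\big)_+\,e^{\kappa a}\,da,\qquad \tau^*(s)=\inf_{0<r<s}\frac{\Delta(r)}{\log(s/r)}.$$

**Remark 1.** After rescaling, the sparse state evolution of [1] at relative snr $r$ is $a\mapsto re^{a-1}$. For $r<1$ it has two fixed points $a_-<1<a_+$, and $\Delta(r)$ measures the barrier between them. We have $\tau^*(s)>0$ exactly when $s<1$. The proofs do not use state evolution.

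Differentiating $\Delta$ gives
$$T(r):=-r\Delta'(r)=\frac{a_+e^{\kappa a_+}-a_-e^{\kappa a_-}}{1+\kappa},$$
which decreases continuously from $\infty$ to $0$ on $(0,1]$. Hence, for $\tau>0$, the maximum in
$$\psi(\tau):=\max_{0<r\le1}\{\tau\log(s/r)-\Delta(r)\}$$
is attained where $T(r)=\tau$. The function $\psi$ is continuous, negative on $(0,\tau^*)$ and positive on $(\tau^*,\infty)$.

We fix $\tau>0$ and put $D=\lfloor\tau M\rfloor$. Note that $d^2D=O(m)$. The letters $C,c$ denote positive constants that may change from line to line, and $(k)_v$ is the falling factorial.

## III. Low-Degree Bounds

A hypergraph $\sigma$ is a multiset of $d$-subsets of $[p]$, called edges. It indexes the monomial $y^\sigma$. It has $|\sigma|$ edges, which cover a set $V(\sigma)$ of $v(\sigma)$ nodes. We write $\sigma!$ for the product of the factorials of its multiplicities, and call $\sigma$ *simple* if $\sigma!=1$. Both bounds are governed by the weight
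$$w(\sigma)=\beta^{2|\sigma|}\rho^{2v(\sigma)}/\sigma!.$$
We write $\varepsilon_B$ for quantities that tend to $0$ when $p\to\infty$ and then $B\to\infty$.

**Lemma 1.**

(a) *The total weight $W_t$ of connected hypergraphs with $t$ edges satisfies, uniformly in $1\le t\le D$,*
$$W_t\le CMt\,e^{t(\psi(\tau)/\tau+o(1))}.$$

(b) *Fix $\tau'>0$. For every large constant $B$ there is a family $\mathcal F$ of simple hypergraphs, closed under relabelling, with $w(\mathcal F)\ge e^{(\psi(\tau')-\varepsilon_B)M}$. Every $G\in\mathcal F$ has $(\tau'\pm\varepsilon_B)M$ edges, has at least $B$ edges in each component, and satisfies*
$$\sum_{h\in G}\big|\{h'\in G:h'\cap h\ne\emptyset\}\big|^2\le CM.\tag{3}$$

### A. Upper bound (exact recovery)

**Theorem 1.** *If $\tau>\tau^*(s)$, then $\mathrm{MMSE}_{\le D}=O(p^{-R})$ for every constant $R$. In particular, there are polynomials $f_1,\dots,f_p$ of degree at most $D$ such that $\{i:f_i(Y)>1/2\}=S$ with probability $1-o(1)$.*

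The estimator averages monomials over the family of Lemma 1(b). A plain average has two defects. Its hypergraphs may have large parts that are only weakly attached, and a product of $\Theta(M)$ noisy factors need not concentrate.

We remove the first defect by attaching a small expander, called the *frame*. We remove the second by deleting pieces of the hypergraph and combining the results with signs. The low-order noise of this combination is essentially that of the frame alone, and the frame is designed to make it tiny.

### B. Lower bound (impossibility of recovery)

**Theorem 2.** *If $\tau<\tau^*(s)$, then $\mathrm{MMSE}_{\le D}\ge\rho-C\rho^2$.*

Under a product prior, only connected hypergraphs enter the certificate of [5]. Fixing $|S|=k$ makes different components interact like hard-core particles. We expand this interaction and show that each additional component costs a factor $O(\rho^2)$. Lemma 1(a) then applies. All proofs are in the appendix.

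## IV. Discussion

The two theorems give an all-or-nothing transition along the curve
$$\tau=T(r),\qquad s=re^{\Delta(r)/T(r)},\qquad 0<r<1.\tag{4}$$
Put $\theta=a_+-a_-$. Then $a_-=\theta/(e^\theta-1)$ and $r=\sqrt{a_+a_-}\,e^{1-(a_++a_-)/2}$. For $\kappa=0$ we have $T=\theta$ and $\Delta=\theta\big(\frac{a_++a_-}2-1\big)$. Thus $s=\sqrt{a_+a_-}$, which is (1).

Expanding (4) at $\theta=0$ gives
$$\tau^*(s)\sim e^{\kappa}\sqrt{24(1-s)}\qquad(s\uparrow1).$$
The barrier $\Delta(s)$ has order $(1-s)^{3/2}$, so the critical degree is not proportional to the barrier at the true snr.

For $d=2$ and $s\downarrow0$, (4) gives $\tau^*(s)\sim e^2\log^2(1/s)/(2s)$. The critical degree is then asymptotic to $\frac e2\beta^{-2}\log^2(1/s)$. This exceeds the degree $\beta^{-2}/C$ ruled out in [5] by an unbounded factor.

Our results concern polynomial degree, and are not lower bounds on running time. They do not cover $k\le\sqrt p$ or the point $\tau=\tau^*$. We do not know whether the condition $\alpha_d<1-\alpha_k$ is needed.

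## Appendix A. Postponed Proofs

For a polynomial in formal variables $z$ with coefficients depending on $x$, define
$$\Big\|\sum_\sigma g_\sigma(x)z^\sigma\Big\|^2=\sum_\sigma\sigma!\,\mathbb E g_\sigma(x)^2.$$
The map $f\mapsto F(y)=\mathbb Ef(y+Z)$ is a degree-preserving bijection on polynomials, and it sends the Hermite polynomial $\mathrm{He}_\sigma$ to $y^\sigma$. It commutes with translations. Hermite orthogonality therefore gives
$$\mathbb Ef(Y)^2=\|F(\beta X+z)\|^2,\qquad \mathbb E(f(Y)-x_1)^2=\|F(\beta X+z)-x_1\|^2.\tag{5}$$

### A. Proof of Lemma 1

Let $r\in[r_0,1)$, where $r_0>0$ is fixed, and put
$$q_\pm=e^{a_\pm/(d-1)},\qquad N=\lceil mq_+\rceil,\qquad b=\frac{r(d-2)!}{e\,m^{d-1}}.$$
Let $\mathcal H$ contain each $d$-subset of $[N]$ with an independent Poisson($b$) multiplicity. Its mean number of edges is
$$b\tbinom Nd=(1+o(1))\,Ma_+e^{\kappa a_+}/(1+\kappa).\tag{6}$$
A given $\sigma$ on $[N]$ with $v$ nodes and $t$ edges is a union of components of $\mathcal H$ with probability $(b^t/\sigma!)\exp\big(b\binom{N-v}d-b\binom Nd\big)$.

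Let $\mathcal F$ be a relabelling-invariant family of hypergraphs with $v$ nodes and $t$ edges. Let $\nu(\mathcal F)$ be the expected number of its members that are unions of components of $\mathcal H$. Comparing the $\binom pv$ and $\binom Nv$ choices of node set gives
$$w(\mathcal F)=\nu(\mathcal F)\,\frac{(p)_v}{p^v}\Big(\frac{\beta^2}b\Big)^te^{\Phi(N-v)-\Phi(N)},\qquad \Phi(j)=\log\frac{j!}{m^j}-b\binom jd.\tag{7}$$

The function $\Phi$ decreases for $j\le m$. For $m\le j\le N$, write $j=me^{a(j)/(d-1)}$. Then
$$\Phi(j)-\Phi(j-1)=\frac{a(j)-re^{a(j)-1}}{d-1}+O(d/m).$$
There are $O(m/d)$ such values of $j$, so summation yields
$$\Phi(N)-\Phi(j)=M\int_{a(j)}^{a_+}(a-re^{a-1})e^{a/(d-1)}\,da+O(1).\tag{8}$$

*Part (a).* For each $1\le i\le t$, consider the connected hypergraphs with $(i-1)d<v\le id$. Choose $r$ so that $m(q_+-q_-)=id$. Since $q_+-q_-\ge(a_+-a_-)/(d-1)$, we have $a_+-a_-\le2\tau$. Hence $r$ is bounded away from zero.

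Now $N-v=mq_-+O(d)$, so (8) gives $\Phi(N)-\Phi(N-v)\ge M\Delta(r)-O(1)$. By (6), $\mathcal H$ has $O(M)$ components in expectation. By (7), the hypergraphs considered have total weight at most
$$CM\exp\big(t\log(s/r)-M\Delta(r)+o(t)\big).$$
As $M\ge t/\tau$, the exponent is at most $t(\psi(\tau)/\tau+o(1))$. Summing over $i$ proves (a).

*Part (b).* Choose $r$ with $T(r)=\tau'$. Let $G$ be the union of the components of $\mathcal H$ with at least $B$ edges.

Each node lies in a Poisson number of edges with mean $(1+o(1))a_+/(d-1)$. Explore the component of a typical edge until $B$ edges are found. Since $d^2/N\to0$, this exploration couples with probability $1-o(1)$ to a branching process. Its root has Poisson($(1+\kappa)a_+$) children, and all other individuals have Poisson($a_+$) children. Explorations from two typical edges couple to two independent copies.

A Poisson($a_+$) process dies out with probability $a_-/a_+=e^{a_--a_+}$. Our process therefore dies out with probability $e^{-(1+\kappa)(a_+-a_-)}$. By (6) and Chebyshev's inequality, $|G|=(\tau'\pm\varepsilon_B)M$ with probability $1-o(1)$.

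Since $b^2\binom Nd=O(1)$, the probability that $\mathcal H$ is simple is bounded below. The left side of (3), computed in $\mathcal H$, has mean $O(M)$. By Markov's inequality, all the required properties hold together with probability bounded below.

Let $\mathcal F$ consist of the hypergraphs with these properties and the most likely pair $(v,t)$. Then $\nu(\mathcal F)\ge c/p^2$. Also $(p)_v/p^v=e^{-o(M)}$, and $\Phi(N)-\Phi(j)\le M\Delta(r)+o(M)$ for every $j\le N$. Substituting in (7) proves (b). ∎

### B. Proof of Theorem 1

Choose $\tau'<\tau$ with $2\psi(\tau')>\psi(\tau)>0$. We will fix large constants $Q$, $K$ and $B$, in that order. Constants denoted $C$ do not depend on $B$. All $o(\cdot)$ terms are uniform over the hypergraphs involved. Put
$$\ell_0=\lceil M/\sqrt{\log p}\rceil.$$

We first bound the noise of an average of monomials. We then construct the hypergraphs, prove three properties of them, and form the signed combination.

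**Step 1: averaged monomials.** For a simple hypergraph $\omega$ containing node $1$, let
$$\Psi_\omega(y)=\frac{1}{\beta^{|\omega|}(k-1)_{v(\omega)-1}}\sum_\phi y^{\phi(\omega)}.$$
The sum is over injections $\phi:V(\omega)\to[p]$ with $\phi(1)=1$. Then $\Psi_\omega(\beta X)=x_1$.

The expansion of $\Psi_\omega(\beta X+z)$ has nonnegative coefficients. It is indexed by *splits* $\omega=\sigma\sqcup\eta$, in which the edges of $\sigma$ contribute $z$ and those of $\eta$ contribute $\beta X$. The *boundary* of the split is $V(\sigma)\cap V(\eta)$.

Fix $\phi$ on $V(\sigma)\cup\{1\}$, sending $j$ nodes into $S$ and $u$ nodes outside $S$. The term $\beta^{-|\sigma|}z^{\phi(\sigma)}$ is absent if $\eta$ touches one of these $u$ nodes. Otherwise its coefficient is $g(v(\omega))$, where
$$g(v)=\frac{(k-j)_{v-j-u}}{(k-1)_{v-1}}=\frac{k}{(k)_j}\prod_{i=1}^u\frac1{k+i-v}.\tag{9}$$

**Lemma 2.** *Let $\mu\le Aw$ be a nonnegative measure on such $\omega$ with $|\omega|\le D$, invariant under permutations fixing $1$. Expand $\sum_\omega\mu(\omega)\Psi_\omega(\beta X+z)$.*

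(a) *The whole sum has norm at most $Ae^{CM}$.*

(b) *The splits with more than $\ell_0$ boundary nodes contribute norm at most $Ae^{-cM\sqrt{\log p}}$.*

(c) *Let $\ell=o(M)$. The splits in which $|\eta|\le\ell$ and $\sigma$ has at most $\ell_0$ components contribute norm at most $Ae^{\psi(\tau)M/2+o(M)}$.*

*Proof.* Let $v=v(\omega)$. By invariance, the coefficient of $y^\omega$ is
$$\mu(\omega)\beta^{-|\omega|}\frac{(p-1)_{v-1}}{(k-1)_{v-1}}\le Ae^{o(M)}\beta^{|\omega|}\rho^{v},$$
where we used $v^2/k=O(\rho M)$. A split therefore contributes to the coefficient of $z^\sigma$ at most
$$Ae^{o(M)}\sqrt{w(\sigma)}\;\beta^{2|\eta|}\rho^{|V(\eta)\setminus V(\sigma)|}\,\mathbb 1\{V(\eta)\subseteq S\}.$$
By Lemma 6, the sum over $\eta$ of the factors involving $\eta$ is at most $e^{CM}$. In case (c) it is $e^{o(M)}$. The same lemma gives $\sum_\sigma w(\sigma)\le e^{CM}$, which proves (a).

In case (b), $V(\sigma)$ must contain at least $\ell_0$ planted nodes. This has probability at most
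$$\binom{dD}{\ell_0}\rho^{\ell_0}\le(e\rho dD/\ell_0)^{\ell_0}\le e^{-cM\sqrt{\log p}}.$$

In case (c), Lemma 1(a) bounds the total weight of the possible $\sigma$ by
$$e^{\psi(\tau)M+o(M)}\sum_{j\le\ell_0}\frac{(CM)^j}{j!}\binom{D+j}{2j}=e^{\psi(\tau)M+o(M)}.$$
Here we used $\sum_{t_1+\dots+t_j\le D}\prod_i t_i=\binom{D+j}{2j}$. ∎

**Step 2: cells and frame.** Take $\mathcal F$ from Lemma 1(b). Draw $G$, with probability proportional to $w$, from the members of $\mathcal F$ that avoid node $1$. These carry a fraction $1-o(1)$ of the weight. Arbitrary choices below are made uniformly at random, so all laws are invariant under permutations fixing $1$.

Call two edges adjacent if they intersect. Choose a maximal set of edges of $G$ at pairwise distance greater than $2B$, and call them *seeds*. A breadth-first forest grown from the seeds partitions $G$ into connected *cells*. Each cell lies within distance $2B$ of its seed. Let $n-1$ be the number of cells.

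The balls of radius $B$ around the seeds are disjoint and have at least $B$ edges each. Hence $n\le D/B+1$. By (3) and Cauchy–Schwarz, any $\ell$ edges of $G$ meet at most $\sqrt{CM\ell}$ edges of $G$, and so do any $\ell$ nodes. Iterating this bound $2B$ times shows that $n=\Theta(M)$ for fixed $B$. It also gives the following property.

> (∗) Any $o(M)$ nodes, or $o(M)$ edges of $G$, meet $o(M)$ cells. Any $o(M)$ cells contain $o(M)$ edges.

Choose a uniformly random node in each seed. These nodes and node $1$ are the $n$ *ports*.

Draw independent uniform permutations $\pi_{a,q}$ of the ports, for $a\le K$ and $q\le Q$. Let $\Gamma$ be the graph with edges $\{i,\pi_{a,q}(i)\}$. The *star* $(i,a)$ has centre $i$ and tips $\pi_{a,1}(i),\dots,\pi_{a,Q}(i)$. We condition on the following events, whose joint probability is bounded below by Lemma 7.

- (P1) $\Gamma$ is simple.
- (P2) Every set $\mathcal A$ of at most $cn$ ports spans at most $(1+1/Q)|\mathcal A|$ edges of $\Gamma$.
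- (P3) For every set $\mathcal A$ of at most $n/2$ ports, at least $|\mathcal A|/2$ stars have their centre in $\mathcal A$ and all their tips outside $\mathcal A$.

The frame $H$ is a hypergraph whose edges are grouped in *bundles*. It is defined as follows.

*Fixed $d$.* Take $Q$ divisible by $d-1$. Each star gives a bundle of $Q/(d-1)$ edges. Each of these consists of the centre and its own block of $d-1$ consecutive tips.

*Growing $d$.* Create a new node, called a *joint*, for each edge of $\Gamma$. Each port gives one edge of $H$, made of the port, its $2KQ$ joints and $d-1-2KQ$ further new nodes. New nodes get distinct uniform labels outside $V(G)\cup\{1\}$. Each edge is its own bundle.

In both cases $|H|\le KQn=\varepsilon_BM$, so $|G\cup H|\le D$ for large $B$. No edge of $G$ contains two ports, so $G\cup H$ is simple.

A *selection* $H'\subseteq H$ keeps a nonempty subset of every bundle. Its sign $\operatorname{sgn}(H')$ is the product over bundles of $(-1)^{j-1}$, where $j$ is the number of edges kept. For a set $I$ of cells, $G_I$ denotes $G$ with these cells deleted. By (P3), every $H'$ is connected, and hence so is every $H'\cup G_I$.

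**Step 3: properties of the construction.**

**Lemma 3.** *For every $\omega$, $\ \mathbb P(G\cup H=\omega)\le e^{-(\psi(\tau')-\varepsilon_B)M}w(\omega)$.*

*Proof.* Condition on $G$ and its seeds. The frame determines the ports, and it determines the permutations up to $C^n$ choices. Each choice has probability at most $C^nn^{-KQn}$.

For fixed $d$, (2) gives $w(G\cup H)/w(G)\ge\rho^2C^{-n}m^{-KQn}$.

For growing $d$, there are $v'=n(d-1)-KQn$ new nodes. The probability of the required ports and labels is at most
$$d^{-(n-1)}\frac{((d-1-2KQ)!)^n}{(p-v(G)-1)_{v'}}\le d\,C^n((d-2)!)^n\,d^{-2KQn}p^{-v'}.$$
In this case (2) gives
$$w(G\cup H)/w(G)=\rho^2\beta^{2n}(m/p)^{v'}\ge\rho^2C^{-n}((d-2)!)^nm^{-KQn}p^{-v'}.$$

In both cases, therefore, the conditional probability of $H$ is at most
$$d\rho^{-2}\Big(\frac{CM}n\Big)^{KQn}\frac{w(G\cup H)}{w(G)}\le e^{\varepsilon_BM}\frac{w(G\cup H)}{w(G)}.$$
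Multiply by the probability of $G$, which is at most $2w(G)/w(\mathcal F)$. Then sum over the at most $e^{\varepsilon_BM}$ choices of $H\subseteq\omega$. ∎

**Lemma 4.** *There is $\ell_1=o(M)$ such that every split of any $H'\cup G_I$ with at most $\ell_0$ boundary nodes has $\min(|\sigma|,|\eta|)\le\ell_1$. In such a split, $\sigma$ has at most $\ell_0$ components.*

*Proof.* Colour the edges according to the split. Give each port the colour of one edge of $H'$ containing it. Call the colour held by fewer ports red, and let $\mathcal A$ be the set of red ports.

Each star provided by (P3) yields a boundary node, which is a port for fixed $d$ and a joint for growing $d$. A node arises in this way from at most $2KQ$ stars. Thus $|\mathcal A|\le C\ell_0$.

A red edge of $H'$ contains a port in $\mathcal A$ or a boundary port, so there are at most $C\ell_0$ such edges. A cell with a red edge has its port in $\mathcal A$ or, being connected, contains a boundary node. By (∗), these cells have $o(M)$ edges in total. This proves the first claim.

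The second claim holds because $H'\cup G_I$ is connected. If $\eta\neq\emptyset$, every component of $\sigma$ contains a boundary node. ∎

Write $[F]_{\rm low}$ for the part of $F(\beta X+z)$ of degree at most $\ell_1$ in $z$. Put $F_H=\sum_{H'}\operatorname{sgn}(H')\Psi_{H'}$.

**Lemma 5.** *If $Q$ is large enough, then $\|[F_H]_{\rm low}-x_1\|\le p^{-R}$ for every frame $H$.*

*Proof.* All selections have the same node set, so
$$F_H(y)=\frac1{(k-1)_{v(H)-1}}\sum_\phi\ \prod_{\text{bundles }\mathcal E}\Big(1-\prod_{h\in\mathcal E}\big(1-y_{\phi(h)}/\beta\big)\Big).$$
The signs sum to one, so the constant term of $F_H(\beta X+z)$ is $x_1$.

Fix $\sigma\subseteq H$ with $t$ edges and $v$ nodes, where $1\le t\le\ell_1$. Let $U$ be the set of nodes that $\phi$ maps outside $S$. The coefficient of $z^{\phi(\sigma)}$ in the product is $0$ or $\pm\beta^{-t}$. It is nonzero only if both of the following hold:

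1. Every bundle disjoint from $\sigma$ has an edge avoiding $U$.
2. In every bundle containing an edge of $\sigma$, all edges outside $\sigma$ meet $U$.

Condition 1 implies $U\subseteq V(\sigma)$. By (9), each restriction of $\phi$ to $V(\sigma)$ has a coefficient of absolute value at most $\beta^{-t}k\,2^tk^{-v}$.

Suppose at most $\zeta p^v$ restrictions satisfy both conditions. A monomial arises from at most $\operatorname{aut}(\sigma)$ of them, where $\operatorname{aut}(\sigma)$ counts automorphisms. The terms belonging to $\sigma$ then have squared norm at most
$$k^24^t\operatorname{aut}(\sigma)\,\beta^{-2t}m^{-v}\zeta.\tag{10}$$

*Growing $d$.* By (P2), at most $2t$ joints lie in two edges of $\sigma$. Hence $v\ge(d-2)t$, and at least $2KQt-4t\ge Qt$ joints lie in exactly one edge of $\sigma$. Condition 1 forces these joints into $S$, so we may take $\zeta=\rho^{Qt}$.

Using $\operatorname{aut}(\sigma)\le t!(d!)^t$ and (2), the quantity (10) is at most $(p^6\rho^Q)^t$. The total norm is at most $\sum_{t\ge1}n^t(p^6\rho^Q)^{t/2}$. This is at most $p^{-R}$ for large $Q$.

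*Fixed $d$.* By (P2), $(d-1)t\le(1+1/Q)v$. Hence $t\le 2v$ and $\beta^{-2t}m^{-v}\le C^vm^{v/Q}$.

Let $u=|U|$, and let $u'$ count the bundles that contain an edge of $\sigma$ and have their centre outside $U$. By condition 1, each node of $U$ is the centre of at least $K$ edges of $\sigma$. By condition 2, each edge of the $u'$ bundles has its centre and a tip in $V(\sigma)$. Counting edges of $\Gamma$ inside $V(\sigma)$ gives
$$Ku+u'Q/(d-1)\le2v.$$
Every component of $\sigma$ contains the centre of one of its edges. Since $K\ge Q$, the number $j$ of components satisfies
$$1\le j\le u+u'\le2dv/Q.$$
For large $Q$ this gives $u\le v/2$, so we may take $\zeta=2^v\rho^{v/2}$.

The frame has bounded degrees. Thus $\operatorname{aut}(\sigma)\le C^vv^j$, and there are at most $C^vn^j$ choices of $\sigma$ with given $v$ and $j$. By (10), the total norm is at most
$$\sum_{v\ge Q/(2d)}\big(Cp^{7d/Q}\rho^{1/4}\big)^v.$$
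This is at most $p^{-R}$ for large $Q$. ∎

**Step 4: the signed combination.** Fix $H'$, a hypergraph $\sigma\subseteq H'\cup G$ with $|\sigma|\le\ell_1$, and $\phi$ on $V(\sigma)\cup\{1\}$. By (9), the corresponding coefficient in $\Psi_{H'\cup G_I}$ is
$$\chi(I)\,g(v_I),\qquad v_I=v(H'\cup G_I).$$
Here $\chi(I)\in\{0,1\}$ depends only on which of the cells meeting $V(\sigma)$ are deleted.

The power series of $g$ at zero has nonnegative coefficients. Let $g_0$ be its truncation at degree $\ell_0$. Since $\rho^{-1/2}v_I=o(k)$ and $uv_I/k=O(\rho M)$,
$$0\le g(v_I)-g_0(v_I)\le\rho^{\ell_0/2}g(\rho^{-1/2}v_I)\le e^{-cM\sqrt{\log p}}\,g(v_I).\tag{11}$$

The number $v_I$ is a sum of indicators of nodes. Each indicator depends only on the cells containing that node. So $\chi(I)g_0(v_I)$ is a sum of terms, each depending only on the cells that meet $V(\sigma)$ or one of $\ell_0$ further nodes. An edge of $H$ meets $V(G)$ in a bounded number of nodes. By (∗), there is $L=o(M)$ such that $\chi(I)g_0(v_I)$ is always a polynomial of degree at most $L$ in the indicator vector of $I$.

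For any such polynomial $P$, Möbius inversion gives
$$P(\text{all cells})=\sum_{|J|\le L}\sum_{I\subseteq J}(-1)^{|J\setminus I|}P(I)=:\sum_{|I|\le L}\lambda_IP(I).\tag{12}$$
The coefficients $\lambda_I$ do not depend on $P$, and $|\lambda_I|\le e^{o(M)}$. Our estimator is
$$F=\mathbb E_{G,H}\sum_{H'}\sum_{|I|\le L}\operatorname{sgn}(H')\,\lambda_I\,\Psi_{H'\cup G_I},$$
where the expectation covers all choices made in Step 2. It has degree at most $D$. It is multilinear, so $f=F$ in (5).

Let $\mu(\omega)$ be the probability that $\omega=H'\cup G_I$ for some $H'$ and some $I$ with $|I|\le L$. Distinct pairs $(H',I)$ give distinct hypergraphs. By (∗), each is obtained from $G\cup H$ by deleting at most $\varepsilon_BM$ edges. Summing Lemma 3 over the deleted edges with Lemma 6 gives
$$\mu\le e^{-(\psi(\tau')-\varepsilon_B)M}w.\tag{13}$$
If all sets $I$ are allowed, the same argument gives the bound $e^{CM}w$.

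*Degree at most $\ell_1$.* If $g$ is replaced by $g_0$, then (12) shows that $[F]_{\rm low}$ and $\mathbb E_H[F_H]_{\rm low}$ coincide. By (11) and Lemma 2(a), the replacement changes each of them by at most $e^{-cM\sqrt{\log p}}$ in norm. Lemma 5 then gives $\|[F]_{\rm low}-x_1\|\le2p^{-R}$.

*Degree above $\ell_1$.* By Lemma 4, every split with $|\sigma|>\ell_1$ falls under Lemma 2(b) or 2(c). By (13), these splits have total norm at most
$$e^{-cM\sqrt{\log p}}+e^{(\psi(\tau)/2-\psi(\tau')+\varepsilon_B)M}.$$
For large $B$ this is at most $e^{-cM}$, by the choice of $\tau'$.

Together with (5), this proves the error bound. Exact recovery follows by relabelling $F$ for each node, and applying Markov's inequality and a union bound. ∎

### C. Proof of Theorem 2

Let $f$ have degree at most $D$. Write $F(y)=\sum_\omega c_\omega y^\omega$ and $F(\beta X+z)=\sum_\sigma F_\sigma(x)z^\sigma$. Put $V_\sigma=|V(\sigma)\cup\{1\}|$. Then
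$$\mathbb E[f(Y)x_1]=\sum_\omega c_\omega\beta^{|\omega|}\frac{(k)_{V_\omega}}{(p)_{V_\omega}}.\tag{14}$$

Let $\sigma_0$ be the component of node $1$ in $\sigma$, which may be that node alone. Let $\sigma_1,\dots,\sigma_j$ be the other components, and let $v_i$ be the number of nodes of $\sigma_i$. Define
$$\Upsilon(\sigma)=\sum_{\phi_0,\dots,\phi_j}\ \sum_J(-1)^{|J|}.$$
Here $\phi_i$ ranges over injections of the nodes of $\sigma_i$ into $[k]$. The edge set $J$ ranges over connected spanning subgraphs of the intersection graph of the $j+1$ images.

The number $(k)_{V_\omega}$ counts the tuples of injections for $\omega$ whose images are pairwise disjoint. Expand the disjointness indicator as a sum over graphs, and group the terms by the component containing index $0$. This gives
$$(k)_{V_\omega}=\sum_\sigma\Upsilon(\sigma)\,(k)_{V_\omega-V_\sigma},\tag{15}$$
where $\sigma$ ranges over unions of components of $\omega$ that include $\omega_0$.

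Let $\mathcal E_\sigma$ be the event that $S$ avoids $V(\sigma)\cup\{1\}$. Then
$$\mathbb E[F_\sigma\mid\mathcal E_\sigma]=\sum_\eta c_{\sigma\sqcup\eta}\,\beta^{|\eta|}\frac{(k)_{v(\eta)}}{(p-V_\sigma)_{v(\eta)}},$$
where $\eta$ ranges over hypergraphs avoiding $V(\sigma)\cup\{1\}$. Combining this with (14) and (15),
$$\mathbb E[f(Y)x_1]=\sum_{|\sigma|\le D}\frac{\beta^{|\sigma|}\Upsilon(\sigma)}{(p)_{V_\sigma}}\,\mathbb E[F_\sigma\mid\mathcal E_\sigma].$$
We have $\mathbb E[F_\sigma\mid\mathcal E_\sigma]^2\le\mathbb EF_\sigma^2/\mathbb P(\mathcal E_\sigma)$ and $\mathbb P(\mathcal E_\sigma)=(p-k)_{V_\sigma}/(p)_{V_\sigma}$. Cauchy–Schwarz and (5) now give
$$\frac{\mathbb E[f(Y)x_1]^2}{\mathbb Ef(Y)^2}\le\Sigma:=\sum_{|\sigma|\le D}\frac{\beta^{2|\sigma|}\Upsilon(\sigma)^2}{\sigma!\,(p)_{V_\sigma}(p-k)_{V_\sigma}}.$$
Hence $\mathrm{MMSE}_{\le D}\ge\rho-\Sigma$, and it remains to show that $\Sigma=O(\rho^2)$.

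Penrose's inequality [14] states that, in any graph, the sum $\sum_J(-1)^{|J|}$ over connected spanning subgraphs is at most the number of spanning trees in absolute value. A uniform image of size $v_i$ meets a fixed image of size $v_{i'}$ with probability at most $v_iv_{i'}/k$. Summing over trees $\mathcal T$ on $\{0,\dots,j\}$ with the weighted Cayley formula, we obtain
$$|\Upsilon(\sigma)|\le k^{V_\sigma}\sum_{\mathcal T}\prod_{ii'\in\mathcal T}\frac{v_iv_{i'}}k\le k^{V_\sigma}\prod_{i=1}^j\frac{v_iV_\sigma}k.$$

Set $\epsilon=-\psi(\tau)/(4\tau)>0$. Since $V_\sigma\le d|\sigma|+1$ and $\rho d\to0$,
$$(p)_{V_\sigma}(p-k)_{V_\sigma}\ge c\,p^{2V_\sigma}e^{-\epsilon|\sigma|}.$$
Since $d^2D=O(m)$, we also have
$$V_\sigma^{2j}\le(Cm|\sigma|)^j\le j!\,(Cm/\epsilon)^je^{\epsilon|\sigma|}.$$

We now sum over the components separately. The factor $j!$ cancels because $\sigma_1,\dots,\sigma_j$ are unordered. The connected hypergraphs with $t$ edges that contain node $1$ have weight at most $dtW_t/p$. Therefore
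$$\Sigma\le C\Big(\rho^2+\sum_{t=1}^D\frac{dt}pW_te^{2\epsilon t}\Big)\sum_{j\ge0}\Big(\frac{Cm}{k^2}\sum_{t=1}^D(dt)^2W_te^{2\epsilon t}\Big)^j.$$
Lemma 1(a) gives $W_t\le CMte^{-3\epsilon t}$. The first bracket is thus $\rho^2+O(dM/p)=O(\rho^2)$. The geometric series has ratio $O(m^2/k^2)=O(\rho^2)$. Hence $\Sigma=O(\rho^2)$. ∎

## Appendix B. Useful Lemmas

**Lemma 6.** *Let $U\subseteq[p]$ with $|U|\le dD$, and let $\ell\le D$. The sums over simple hypergraphs*
$$\sum_{|\eta|\le\ell}\beta^{2|\eta|}\rho^{2|V(\eta)\setminus U|}\qquad\text{and}\qquad\sum_{|\eta|\le\ell,\ V(\eta)\subseteq S}\beta^{2|\eta|}\rho^{|V(\eta)\setminus U|}$$
*are both at most $\sum_{j\le\ell}(CM)^j/j!$. This is at most $e^{CM}$, and at most $e^{\delta M\log(C/\delta)}$ when $\ell\le\delta M\le D$.*

*Proof.* Form a random set $\mathcal R$. For the first sum, keep each node of $[p]$ with probability $\rho^2$. For the second, keep each node of $S$ with probability $\rho$. In both cases $|\mathcal R|$ is binomial with mean $m$, and the power of $\rho$ in the summand equals $\mathbb P(V(\eta)\subseteq U\cup\mathcal R)$.

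Expanding in factorial moments gives $\mathbb E|\mathcal R|^i\le(m+i)^i$. By Minkowski's inequality, the terms with $j$ edges sum to at most
$$\frac{\beta^{2j}}{j!(d!)^j}\,\mathbb E(|U|+|\mathcal R|)^{dj}\le\frac1{j!}\Big(\frac{\beta^2(m+2dD)^d}{d!}\Big)^j.$$
The claim follows from (2) and $(1+2dD/m)^d=O(1)$. ∎

**Lemma 7.** *For every $Q$ there is $K\ge Q$ such that (P1)–(P3) hold together with probability bounded below as $n\to\infty$.*

*Proof.* A union of a fixed number of independent uniform permutations is simple with positive limiting probability [15]. We show that (P2) and (P3) each hold with probability $1-o(1)$.

For (P2), consider sets of size $j\le cn$ and put $i=\lfloor(1+1/Q)j\rfloor+1$. The expected number of violations is at most
$$\binom nj\binom{KQj}{i}(2j/n)^i\le\big(C(j/n)^{1/Q}\big)^j.$$
For small $c$, these bounds sum to $o(1)$.

For (P3), let $|\mathcal A|=j=\delta n\le n/2$ and $i=\lceil j/2\rceil$. Expose one at a time the $Ki$ stars centred at $i$ fixed ports of $\mathcal A$. Conditionally on the past, each tip falls in $\mathcal A$ with probability at most $4\delta/3$. A star therefore has a tip in $\mathcal A$ with conditional probability at most
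$$q=\min\{4Q\delta/3,\ 1-3^{-Q}\}.$$
For large $K$ we have $eKq^{K-1}\le(\delta/e)^4$, uniformly in $\delta\le1/2$. The probability that fewer than $i$ of these stars have all their tips outside $\mathcal A$ is then at most
$$\binom{Ki}{i}q^{(K-1)i}\le(\delta/e)^{2j}.$$
There are at most $(e/\delta)^j$ sets of size $j$, and $\sum_{1\le j\le n/2}(j/(en))^j=o(1)$. ∎
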